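# The Smallest Linear Lossless Abstraction of a Two-Player Perfect-Recall Game

Claude

*Autonomous unpublished manuscript*

A lossless abstraction replaces an extensive-form game by a smaller one whose equilibria remain equilibria when mapped back. Two obstacles have stood in the way of finding the smallest one: game tree isomorphism is graph isomorphism complete, and merging subtrees one pair at a time can get stuck. We avoid both for two-player games of perfect recall, zero-sum or not, by enlarging the class of abstractions. We allow any linear mappings of sequence-form strategies under which a perfect-recall abstract game reproduces both players' expected payoffs, even after a unilateral deviation. Within this class, every game has a unique smallest lossless abstraction. It minimizes the numbers of information sets and sequences of both players at once, and it can be computed in polynomial time. It also yields a polynomial-time canonical form, shared by two games exactly when they have a common lossless abstraction.

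With three players, uniqueness fails and the problem is NP-hard. Without linearity, deciding the corresponding equivalence of games is coNP-hard. We also treat lossy abstraction. If a two-player game with payoffs in $[-1,1]$ has an unknown linear abstraction with error $\epsilon$ and at most $k$ terminal sequences per player, then for any $\eta\in(0,1)$ we find one within that size with error $O(k^2(\epsilon+\eta)^{1/(2k)})$. The running time is $(2k/\eta)^{O(k^2)}$ times a polynomial in the size of the game.

Additional Key Words and Phrases: Extensive-form game; lossless abstraction; sequence form; canonical form

## 1. INTRODUCTION

A standard way to handle a large game is to solve a smaller one in its place and carry the solution back. This raises two questions. How much is lost with a given abstraction? And how does one find the smallest abstraction that loses no more than a given amount?

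The first question is the better understood. Gilpin and Sandholm [2007] gave conditions for losing nothing in games of ordered signals. Kroer and Sandholm [2014] bounded the loss in general games of perfect recall, and later extended the bounds to imperfect recall and to a unified framework [Kroer and Sandholm 2016, 2018].

For the second question, the evidence has been discouraging even at zero loss. Kroer and Sandholm [2014] proved that the isomorphism test behind a merge of two subtrees is graph isomorphism complete. They also showed that a lossless abstraction may be unreachable by lossless merges of single pairs of subtrees, and they therefore turned to integer programming. Tewolde et al. [2025] showed that computing the symmetries of a game is as hard as graph isomorphism already for two-player zero-sum normal-form games. Recent general-purpose methods aim at good lossy abstractions in practice [Kim and Sandholm 2026; Li and Huang 2026]. To our knowledge, no polynomial-time algorithm was known that compresses every two-player game as well as its best lossless merging.

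We give such an algorithm by optimizing over a larger class of abstractions, in which strategies are mapped by arbitrary linear maps of the sequence form. The class includes zero-error merging of nodes, actions and information sets, as well as reduction by symmetry. For two-player games of perfect recall and abstractions in this class, we prove the following.

1. Every game has a lossless abstraction, its *minimal model*, that is a lossless abstraction of all the others. It has the fewest information sets and sequences, is unique up to renaming, and is computable in polynomial time (Theorem 4.1).
2. Whether two games have a common lossless abstraction is decided by a polynomial-time canonical form (Theorem 4.4).
3. Computing an exact Nash equilibrium of a general-sum game is fixed-parameter tractable in the size of its smallest lossless abstraction, which need not be supplied (Corollary 4.5).
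4. A small lossy abstraction can be found in fixed-parameter time, with an error bound independent of the size of the original game (Theorem 5.1).

The first result is an analogue of the minimization of finite automata. Its main ingredient is a structure theorem: every affine retract of a sequence-form polytope is isomorphic to the sequence-form polytope of a pruned copy of the same decision problem. This turns the solution of a linear program back into an extensive-form game. Section 4.2 examines the restrictions to two players and to linear maps.

Several earlier ideas enter. Gale et al. [1950] reduced matrix games by replacing blocks of strategies with fixed mixtures. Grohe et al. [2014] reduced linear programs using doubly stochastic fractional automorphisms, and our self-simulations adapt that equation to all linear maps of strategy polytopes. Myerson's [1997] dual reduction passes to the stationary strategies of Markov chains obtained from a linear program. It does so in normal form and with a different program, one that concerns correlated equilibria (see also Viossat [2008]). Pahl [2022] obtains a unique reduced polytope form by identifying payoff-equivalent strategies, whereas an abstraction can also discard strategies that are equivalent to none it keeps. Our uniqueness argument resembles the one for cores of graphs [Hell and Nešetřil 1992].

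## 2. FRAMEWORK

Unless we say otherwise, a *game* is a finite two-player extensive-form game with perfect recall in which every move of nature has positive probability. Inputs to algorithms are explicit game trees with rational data, and $|G|$ is the encoding length.

Each leaf carries an *outcome* in $\mathbb R^d$, and payoffs are linear functions of the outcome. By default $d=2$ and the outcome is the pair of payoffs. One can instead use the indicator vector of a label, such as the winner and the size of the pot. A lossless abstraction then serves for every assignment of payoffs to labels. We write $\|\cdot\|$ for the maximum norm.

### 2.1. Decision problems and treeplexes

A *decision problem* $T$ is a rooted ordered tree whose internal nodes are *choice nodes* or *observation nodes*. Its *treeplex* $X_T$ [Hoda et al. 2010] has one coordinate per leaf. If $T$ is a single leaf, $X_T=\{1\}$. If the root has subtrees $T_1,\dots,T_m$, then

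$$X_T=\begin{cases}X_{T_1}\times\dots\times X_{T_m}&\text{at an observation node,}\\ \{(\lambda_1x_1,\dots,\lambda_mx_m):x_r\in X_{T_r},\ \lambda\ge0,\ \sum_r\lambda_r=1\}&\text{at a choice node.}\end{cases}$$

A treeplex is the intersection of its affine hull with the nonnegative orthant. Its vertices, the *pure strategies*, are 0/1 vectors, and each coordinate equals 1 at some vertex. Let $w_s$ be the product, over the observation nodes above leaf $s$, of the reciprocal of the number of children. By induction, $\langle w,x\rangle=1$ on $X_T$. Since $w>0$, no point of $X_T$ is coordinatewise below another.

Each player in a game has a decision problem. Its root is the empty sequence. The children of a sequence are the information sets that immediately follow it, and the children of an information set $I$ are the sequences $(I,a)$. Information sets are the choice nodes, and the leaves are called *terminal sequences*. The treeplex is the sequence-form polytope [von Stengel 1996] restricted to terminal sequences, which determine the other coordinates linearly. If $X,Y$ are the two treeplexes, the expected outcome is therefore

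$$p(x,y)=\sum_{s,t}P_{st}\,x_sy_t,\qquad P_{st}\in\mathbb R^d.$$

Conversely, any two decision problems and any such $P$ come from a game. Player 1 walks down her tree, with nature moving uniformly and in her view at observation nodes. Player 2, who has seen none of this, then does the same in his tree. The leaf $(s,t)$ has outcome $P_{st}/(w_sw_t)$. We use this construction whenever we specify a game by its treeplexes and $p$.

Two games are *the same up to renaming* if bijections between their terminal sequences identify their treeplexes and their expected outcomes.

### 2.2. Mapping strategies between games

A *translation* is an affine map from one treeplex into another. Farina and Pipis [2023] gave a polynomial-size description of such maps. Zhang et al. [2024] showed that the translations of a treeplex into itself are exactly the maps that a player can carry out by querying a strategy during play, following a single line of that strategy. We need only the following fact.

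PROPOSITION 2.1. *Every translation $X\to\tilde X$ is given by a nonnegative matrix. The nonnegative matrices that map $X$ into $\tilde X$ have entries at most 1, and they are described by nonnegativity and polynomially many linear equations.*

PROOF. By linear programming duality, an affine function that is nonnegative on $X$ agrees on $X$ with a nonnegative combination of the coordinates and the constant 1. The constant can be replaced by $\langle w,x\rangle$. Apply this to each coordinate of the translation. The entries are at most 1 because every input coordinate can equal 1 and no output coordinate exceeds 1. Finally, a nonnegative matrix maps $X$ into $\tilde X$ exactly when it maps an affine basis of $X$ into the affine hull of $\tilde X$. □

Let $G$ and $G'$ have treeplexes $X,Y$ and $X',Y'$, and expected outcomes $p$ and $p'$. Consider four translations: *lifts* $\iota_1:X'\to X$ and $\iota_2:Y'\to Y$, and *projections* $\rho_1:X\to X'$ and $\rho_2:Y\to Y'$. The following conditions range over all $x,y,x',y'$.

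$$\|p(x,\iota_2y')-p'(\rho_1x,y')\|\le\delta,\tag{1}$$

$$\|p(\iota_1x',y)-p'(x',\rho_2y)\|\le\delta,\tag{2}$$

$$\|p(\iota_1x',\iota_2y')-p'(x',y')\|\le\delta.\tag{3}$$

The first two say that every deviation against a lifted strategy has a counterpart in $G'$. The third says that lifting preserves the expected outcome.

*Definition 2.2 (Abstraction and equivalence).* $G'$ is a *$\delta$-abstraction* of $G$ if some translations satisfy (1)–(3). It is *$\delta$-equivalent* to $G$ if some translations satisfy (1) and (2). For $\delta=0$ we say *lossless abstraction* and *equivalent*.

Equivalence is symmetric, by exchanging lifts and projections. It is transitive, by composing them.

PROPOSITION 2.3. *Nash equilibria of a lossless abstraction lift to Nash equilibria. When outcomes are payoff pairs, Nash equilibria of a $\delta$-abstraction lift to $2\delta$-Nash equilibria, and $\delta$-equivalence suffices for this if both games are zero-sum.*

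PROOF. Let $(x',y')$ be an equilibrium of $G'$, and let $u,u'$ be Player 1's payoffs. For every $x$,

$$u(x,\iota_2y')\le u'(\rho_1x,y')+\delta\le u'(x',y')+\delta\le u(\iota_1x',\iota_2y')+2\delta.$$

Player 2 is symmetric. In the zero-sum case, (1) and (2) give $u(x,\iota_2y')\le v'+\delta$ and $u(\iota_1x',y)\ge v'-\delta$ for all $x,y$, where $v'$ is the value of $G'$. □

### 2.3. Merging nodes is a special case

Following Kroer and Sandholm [2014], a *merging* of $G$ onto $G'$ consists of maps $h$, $f$ and $g$ on nodes, information sets and actions. The map $h$ preserves the root, the property of being a leaf, and the player to move. It sends each information set $I$ into $f(I)$. It sends the child of $s$ under $a$ to the child of $h(s)$ under $g(a)$. At each information set or nature node, $g$ maps onto the abstract actions.

Fix a *splitting rule*, which divides each abstract action at $f(I)$ in given proportions among its preimages at $I$. Let $\omega_i(s)$ be the product of nature's probabilities and of the splitting proportions of $i$'s opponent along the path to $s$. Let $\sigma'_0(s')$ be the product of nature's probabilities along the path to $s'$. The merging has *zero error* if:

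- (a) every leaf has the same outcome as its image;
- (b) at every nature node, $g$ carries nature's distribution to the abstract one;
- (c) every information set $I$ of Player $i$ has a constant $c_I$ such that $\sum_{s\in I\cap h^{-1}(s')}\omega_i(s)=c_I\sigma'_0(s')$ for all $s'\in f(I)$.

These conditions express the vanishing of Kroer and Sandholm's reward, nature and distribution errors for a fixed splitting rule. We do not include their multi-mapping, which can identify situations that differ in the opponent's payoff.

PROPOSITION 2.4. *A zero-error merging is a lossless abstraction.*

The proof is in the appendix. Not every lossless abstraction is a merging. Suppose that each player has two actions and Player 1 wins with the probabilities $\left(\begin{smallmatrix}1&0\\0&1/2\end{smallmatrix}\right)$. Nothing can be merged without error. Yet either player can fix the winning probability at $1/3$ by playing $(1/3,2/3)$, so a single leaf is a lossless abstraction.

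## 3. RETRACTS OF TREEPLEXES ARE TREEPLEXES

A *pruning* of a decision problem keeps a nonempty set of leaves together with their ancestors.

THEOREM 3.1. *Let $E$ be a nonnegative matrix with $E^2=E$ and $EX_T\subseteq X_T$. There are a pruning $T'$ of $T$ with $\operatorname{rank}E$ leaves, and translations $\iota:X_{T'}\to X_T$ and $\rho:X_T\to X_{T'}$, such that $\rho\iota=I$ and $\iota\rho=E$. For rational $E$ they can be computed in polynomial time.*

The proof views a treeplex through a norm built from sums and maxima. It follows from a characterization by Hansen and Lima [1981] that this class of normed spaces is closed under contractive projections. We argue directly because we need a pruning and an algorithm.

A *gauge* $\nu$ on $\mathbb R^J_+$ is the restriction of a norm that depends only on the absolute values of the coordinates. Gauges are monotone. The dual gauge is $\nu^*(u)=\max\{\langle u,\xi\rangle:\xi\ge0,\ \nu(\xi)\le1\}$. We have $\nu^{**}=\nu$, and $\nu^*(e_j)=1/\nu(e_j)$ for unit vectors $e_j$. A nonnegative matrix is a contraction between two gauges exactly when its transpose is a contraction between their duals.

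Define $N_T(v)$ by placing $v$ on the leaves of $T$, adding at choice nodes, and taking maxima at observation nodes. Two facts follow by induction. First, $N_T(v)\le1$ exactly when $v\le x$ for some $x\in X_T$. Second, the dual of $N_T$ is obtained by exchanging the two kinds of node.

LEMMA 3.2. *Let $T$ have leaf set $S$, and let $\nu$ be a gauge on $\mathbb R_+^J$ with $\nu(e_j)=1$ for all $j$. Suppose that nonnegative $S\times J$ matrices $A,B$ satisfy*

$$B^\top A=I,\qquad N_T(A\xi)\le\nu(\xi),\qquad\nu(B^\top v)\le N_T(v)$$

*for all $\xi,v\ge0$. Let $s_j$ be the leftmost leaf $s$ with $A_{sj}B_{sj}>0$. Then the $s_j$ are distinct, and $\nu=N_{T'}$, where $T'$ is the pruning to these leaves and $j$ is identified with $s_j$.*

PROOF. If $s_j=s_l$ then $(B^\top A)_{jl}>0$, so $j=l$. For the rest we use induction on the number of nodes of $T$. An empty $J$ needs no argument, a single leaf is immediate, and a root with one child can be removed. Otherwise, let $T_1$ be the leftmost subtree of the root, and let $T_2$ be what remains when $T_1$ is deleted. Split the rows of $A$ and $B$ accordingly.

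Suppose that the root is a choice node. The nonnegative matrices $B_1^\top A_1$ and $B_2^\top A_2$ sum to $I$, so they are diagonal. Call them $D$ and $I-D$. Then

$$\nu(\xi)\le\nu(D\xi)+\nu((I-D)\xi)\le N_{T_1}(A_1\xi)+N_{T_2}(A_2\xi)=N_T(A\xi)\le\nu(\xi).$$

The second inequality holds term by term, so

$$\nu(\xi)=\nu(D\xi)+\nu((I-D)\xi),\quad N_{T_1}(A_1\xi)=\nu(D\xi),\quad N_{T_2}(A_2\xi)=\nu((I-D)\xi).\tag{4}$$

Iterating the first identity gives

$$\nu(\xi)=\sum_{t<n}\nu\big(D(I-D)^t\xi\big)+\nu\big((I-D)^n\xi\big)\ge\nu\big(\xi-(I-D)^n\xi\big)+\nu\big((I-D)^n\xi\big).$$

Let $J_1=\{j:D_{jj}>0\}$ and $J_2=J\setminus J_1$. Letting $n\to\infty$, and using the triangle inequality for the other direction, we get

$$\nu(\xi)=\nu(\xi_{J_1})+\nu(\xi_{J_2}).\tag{5}$$

Observe that $s_j$ lies in $T_1$ exactly when $j\in J_1$. By (4) and monotonicity, the hypotheses hold for $T_1$ and the restriction of $\nu$ to $J_1$. The matrices are the columns $J_1$ of $A_1$, each divided by $D_{jj}$, and the columns $J_1$ of $B_1$. The hypotheses also hold for $T_2$ and $J_2$, with the columns $J_2$ of $A_2$ and $B_2$. Neither restriction changes the leaves $s_j$. Induction and (5) give $\nu=N_{T'}$.

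If the root is an observation node, exchange the two kinds of node, replace $\nu$ by $\nu^*$, and exchange $A$ and $B$. This preserves the hypotheses and the leaves $s_j$. The case just treated gives $\nu^*=N_{T'}^*$, and hence $\nu=N_{T'}$. □

PROOF OF THEOREM 3.1. We first factor $E$. This step is the classical description of nonnegative idempotent matrices [Flor 1969].

Since $E^2=E$, the relation $E_{st}>0$ is transitive. Each of its strongly connected components is therefore either a single index with $E_{ss}=0$, or a *class* $C$ on which the block $E_{CC}$ is positive. The diagonal blocks are idempotent, so by Perron's theorem the block of each class has trace 1. Hence the number of classes is $\operatorname{tr}E=\operatorname{rank}E$.

For distinct classes $C,C'$ we have $E_{CC'}\ge E_{CC}E_{CC'}+E_{CC'}E_{C'C'}$. Multiplying on the left by $E_{CC}$ and on the right by $E_{C'C'}$ gives $Z\ge2Z$, where $Z=E_{CC}E_{CC'}E_{C'C'}$. Thus $Z=0$, and so $E_{CC'}=0$.

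Let $J$ consist of the leftmost leaf of each class. Then $E_{JJ}$ is diagonal, invertible, and of the same rank as $E$. It follows that $E=E_{SJ}E_{JJ}^{-1}E_{JS}$. Set $A=E_{SJ}\Delta$ and $B^\top=\Delta^{-1}E_{JJ}^{-1}E_{JS}$, with the positive diagonal matrix $\Delta$ chosen so that $N_T(Ae_j)=1$. Then $A,B\ge0$, $AB^\top=E$ and $B^\top A=I$. Moreover, $A_{sj}B_{sj}>0$ exactly when $s$ is in the class of $j$.

Put $\nu(\xi)=N_T(A\xi)$. Because $E$ is nonnegative and preserves $X_T$, we have $\nu(B^\top v)=N_T(Ev)\le N_T(v)$. Lemma 3.2 gives $\nu=N_{T'}$ for the pruning $T'$ to $J$.

It remains to check that $\rho=B^\top$ and $\iota=A$ are translations. If $x\in X_T$, then $B^\top x\le\xi$ for some $\xi\in X_{T'}$. Hence $Ex\le A\xi\le\tilde x$ for some $\tilde x\in X_T$. Both ends lie in $X_T$, so equality holds throughout, and multiplying by $B^\top$ gives $B^\top x=\xi$. Conversely, if $\xi\in X_{T'}$, then $A\xi\le x$ for some $x\in X_T$. Hence $\xi\le B^\top x\in X_{T'}$. Equality holds again, so $A\xi=Ex\in X_T$. □

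Different decision problems can have isomorphic treeplexes. We *reduce* a decision problem by repeating the following steps until none applies.

- Contract an internal node that has only one child.
- Merge an internal node into a parent of the same kind.
- Delete a leaf whose parent is an observation node with other children.

The first two steps leave the treeplex unchanged. The third deletes a coordinate that is a linear function of the others. Neither these steps nor pruning increases the number of choice nodes, of edges leaving choice nodes, or of leaves. In a game, these are the numbers of information sets, nonempty sequences and terminal sequences.

LEMMA 3.3. *An affine bijection between the treeplexes of reduced decision problems is a permutation of coordinates. It extends to an isomorphism of the unordered trees that preserves the kind of each node.*

PROOF. The only reduced problem whose treeplex is a point is a single leaf. In any other, each leaf $s$ has a sibling under a choice node, so some point of the treeplex vanishes at $s$ and nowhere else. The facets are therefore exactly the distinct sets $\{x_s=0\}$. The coordinate $x_s$ is the only affine function that vanishes on its facet and has maximum 1. Hence an affine bijection permutes the coordinates.

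Join two leaves if their coordinates can both equal 1, that is, if their lowest common ancestor is an observation node. This graph determines the tree, as usual for cographs [Corneil et al. 1981]. It is disconnected exactly when the root is a choice node, and then its components are the subtrees of the root. Otherwise the subtrees are the components of its complement. Now recurse. □

## 4. EVERY TWO-PLAYER GAME HAS A SMALLEST LOSSLESS ABSTRACTION

We can now prove the main result. Abstraction and equivalence are meant in the sense of Definition 2.2.

THEOREM 4.1. *Given a two-player perfect-recall game $G$, one can compute in polynomial time a lossless abstraction $G^*$ of $G$, together with its lifts and projections, that has the following properties. Let $H$ be any game equivalent to $G$, for instance any lossless abstraction of $G$.*

1. *$G^*$ is a lossless abstraction of $H$.*
2. *Each player has at most as many information sets, sequences and terminal sequences in $G^*$ as in $H$. If $H$ has $n$ leaves, then $G^*$ has at most $n^2$ leaves.*
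3. *If $H$ has no more terminal sequences than $G^*$, then $H$ and $G^*$ are the same up to renaming.*

We call $G^*$ the *minimal model* of $G$.

Conditions (1)–(3) are not jointly linear in an unknown abstract game and its translations. We therefore search for a different object. A *self-simulation* of $G$ is a pair of translations $\phi:X\to X$ and $\psi:Y\to Y$ with

$$p(\phi x,y)=p(x,\psi y)\qquad\text{for all }x\in X,\ y\in Y.\tag{6}$$

Let $\mathcal M$ be the set of pairs of nonnegative matrices that are self-simulations. Equation (6) needs to be checked only on affine bases. By Proposition 2.1, $\mathcal M$ is thus a polytope described by nonnegativity and polynomially many linear equations. It contains $(I,I)$. With $(\phi,\psi)$, it contains every pair $(\phi^t,\psi^t)$.

If a nonnegative matrix $\phi$ maps a treeplex into itself, its powers are bounded by Proposition 2.1. By the mean ergodic theorem, the limit $\phi^\infty=\lim_n\frac1n\sum_{t<n}\phi^t$ exists. It is the projection onto $\ker(I-\phi)$ along $\operatorname{im}(I-\phi)$, so it can be computed by Gaussian elimination. It is nonnegative and idempotent, preserves the treeplex, and satisfies $\phi\phi^\infty=\phi^\infty$. Since $\mathcal M$ is closed and convex, $(\phi,\psi)\in\mathcal M$ implies $(\phi^\infty,\psi^\infty)\in\mathcal M$.

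**ALGORITHM 1:** Computing the minimal model.

> **Input:** A game $G$. **Output:** A game $G^*$ with lifts and projections.
>
> 1. For each matrix entry, find a point of $\mathcal M$ that maximizes it. Let $(\phi,\psi)$ be the average of these points.
> 2. Compute $E=\phi^\infty$ and $F=\psi^\infty$.
> 3. Apply Theorem 3.1 to $E$ and to $F$, and reduce the two resulting decision problems. This gives treeplexes $X^*,Y^*$ and translations with $\rho_i\iota_i=\mathrm{id}$, with $\iota_1\rho_1=E$ on $X$, and with $\iota_2\rho_2=F$ on $Y$.
> 4. Return the game with expected outcome $p^*(x',y')=p(\iota_1x',\iota_2y')$.

Every step takes polynomial time.

PROPOSITION 4.2. *Applied to any pair $(E,F)\in\mathcal M$ of idempotent matrices, Steps 3 and 4 produce a lossless abstraction of $G$.*

PROOF. Condition (3) is the definition of $p^*$. Since $F\iota_2=\iota_2$,

$$p(x,\iota_2y')=p(x,F\iota_2y')=p(Ex,\iota_2y')=p^*(\rho_1x,y').$$

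This is (1), and (2) is symmetric. □

The choice in Step 1 ensures that no further reduction is possible.

PROPOSITION 4.3. *Every self-simulation $(\alpha,\beta)$ of $G^*$ is the identity on $X^*$ and on $Y^*$.*

PROOF. By (2), (6) and (1),

$$p(\iota_1\alpha\rho_1x,y)=p^*(\alpha\rho_1x,\rho_2y)=p^*(\rho_1x,\beta\rho_2y)=p(x,\iota_2\beta\rho_2y).$$

So $(\iota_1\alpha\rho_1,\iota_2\beta\rho_2)$ is represented by a point $(\phi_1,\psi_1)$ of $\mathcal M$. The pair chosen in Step 1 is positive in every entry in which any point of $\mathcal M$ is positive. Hence, for small $\theta>0$,

$$(\phi,\psi)=\theta(\phi_1,\psi_1)+(1-\theta)(\phi_2,\psi_2)\qquad\text{with }(\phi_2,\psi_2)\in\mathcal M.$$

From $\phi E=E$ and $E\iota_1=\iota_1$ we get $\phi\iota_1=\iota_1$. Thus every vertex $v$ of $X^*$ satisfies

$$v=\rho_1\phi\iota_1v=\theta\,\alpha v+(1-\theta)\,\rho_1\phi_2\iota_1v.$$

Both points on the right lie in $X^*$, and $v$ is extreme. So $\alpha v=v$, and $\alpha$ is the identity. The same argument applies to $\beta$. □

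PROOF OF THEOREM 4.1. The games $H$ and $G^*$ are equivalent. For the rest of the proof, let $\iota_i$ and $\rho_i$ denote lifts from $G^*$ to $H$ and projections from $H$ to $G^*$ that satisfy (1) and (2). Then

$$p^*(\rho_1\iota_1x',y')=p_H(\iota_1x',\iota_2y')=p^*(x',\rho_2\iota_2y').$$

So $(\rho_1\iota_1,\rho_2\iota_2)$ is a self-simulation of $G^*$, and it is the identity by Proposition 4.3. The display now gives (3). This proves Part 1.

The translation $\iota_1\rho_1$ of $X_H$ is idempotent, and its image is isomorphic to $X^*$. Represent it by a nonnegative matrix $M$. The idempotent matrix $M^\infty$ agrees with $M$ on $X_H$. By Theorem 3.1, $X^*$ is isomorphic to the treeplex of a pruning of Player 1's decision problem in $H$. By Lemma 3.3, reducing this pruning gives her decision problem in $G^*$. None of the three counts increases along the way. The same holds for Player 2. Also, each player has at most $n$ terminal sequences in $H$, and $G^*$ has one leaf for each pair of its terminal sequences. This proves Part 2.

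Under the hypothesis of Part 3, each player has equally many terminal sequences in the two games. The pruning then keeps every leaf. So $M^\infty$ has full rank and equals $I$, and $\iota_1$ is a bijection. The reduction deletes no leaf either, so it leaves $X_H$ unchanged. By Lemma 3.3, $\iota_1$ is a permutation of coordinates, and likewise $\iota_2$. They preserve expected outcomes by (3). □

### 4.1. Consequences

By Proposition 2.4, the minimal model has no more information sets or sequences than any zero-error merging. Part 1 also shows that there are no dead ends. Whatever lossless abstraction is performed first, the minimal model remains one lossless step away. This is consistent with the negative result of Kroer and Sandholm [2014, Theorem 5.6], because that step may change many parts of the tree together.

Symmetries are exploited without being found. A symmetry that keeps the players in place gives permutations of terminal sequences with $p(\pi_1x,\pi_2y)=p(x,y)$, so $(\pi_1,\pi_2^{-1})\in\mathcal M$. Averaging over the symmetry group gives an idempotent pair. By Proposition 4.2, restricting play to symmetric strategies is a lossless abstraction, and Theorem 4.1 applies to it.

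The next result replaces the isomorphism test. Its proof is in the appendix.

THEOREM 4.4. *There is a polynomial-time computable map from games to strings such that the following are equivalent for two games:*

1. *they receive the same string;*
2. *their minimal models are the same up to renaming;*
3. *they have a common lossless abstraction;*
4. *they are equivalent.*

COROLLARY 4.5. *If $G$ has a lossless abstraction with at most $k$ terminal sequences per player, then an exact Nash equilibrium of $G$ can be computed from $G$ alone in time $4^k\operatorname{poly}(|G|)$.*

PROOF. Compute $G^*$ and try all pairs of supports. For fixed supports, the equilibrium conditions form a linear program, by complementary slackness. Lift a solution. □

### 4.2. The role of the assumptions

*Three players.* Definition 2.2 extends to more players. We require (3), together with $p(x_i,\iota_{-i}x'_{-i})=p'(\rho_ix_i,x'_{-i})$ for every player $i$.

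PROPOSITION 4.6. *Some three-player game has two one-leaf lossless abstractions that have no common lossless abstraction. Deciding whether a three-player game has a one-leaf lossless abstraction is NP-hard. Both statements hold with $d=1$.*

PROOF. A one-leaf lossless abstraction amounts to a profile at which no single player can change the expected outcome.

Let the players simultaneously choose $a,b,c\in\{-1,1\}$, with outcome $abc-a-b-c$. The profiles $(1,1,1)$ and $(-1,-1,-1)$ both qualify, with outcomes $-2$ and $2$. By (3), a common lossless abstraction would have constant outcome equal to both.

For hardness, take a subset sum instance $n_1,\dots,n_m$ with target $b$. Give each of Players 1 and 2 an observation node followed by $m$ binary choices, so that their strategies are points $x,y\in[0,1]^m$. Player 3 selects which of the functions

$$0,\qquad x_j-y_j,\qquad x_j(1-y_j),\qquad\textstyle\sum_jn_jx_j-b$$

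is the expected outcome. The construction of Section 2.1, with a third phase, gives a game of polynomial size. If Player 3 cannot change the outcome, all these functions vanish, and so $x$ is a 0/1 solution. Conversely, a solution $x=y$ gives a qualifying profile when Player 3 selects $0$. □

*Nonlinear mappings.* Games can also be compared with no reference to mappings. Take finite sets $\Theta_1,\Theta_2$ and a function $u:\Theta_1\times\Theta_2\to\mathbb R^d$. In the zero-sum game $G[u]$, each player privately receives an independent uniform type $\theta_i\in\Theta_i$. They then play $G$, and Player 1 receives the inner product of $u(\theta_1,\theta_2)$ with the outcome. Call $G$ and $H$ *interchangeable* if $G[u]$ and $H[u]$ always have the same value.

Call a game *separated* if the maps $x\mapsto p(x,\cdot)$ and $y\mapsto p(\cdot,y)$ are injective on its treeplexes. This can be checked by a rank computation.

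THEOREM 4.7.

1. *Two games are interchangeable if and only if (1) and (2) hold with $\delta=0$ for all pure strategies, where the lifts and projections may be arbitrary maps from pure strategies to strategies. In particular, equivalent games are interchangeable.*
2. *Suppose that $G^*$ is separated and $H$ is interchangeable with $G$. Then each player's treeplex in $H$ has at least the dimension it has in $G^*$. If $H^*$ is also separated, then $H$ and $G$ are equivalent.*
3. *Deciding interchangeability is coNP-hard when $d$ is part of the input.*

Thus, when the minimal model is separated, nonlinear mappings cannot lower the dimension any further. Part 1 uses the separation argument behind the comparison of experiments and of information structures [Blackwell 1953; Pęski 2008; Gensbittel et al. 2019]. The proof is in the appendix.

## 5. FINDING A SMALL LOSSY ABSTRACTION

Algorithm 1 uses exact equations, so a small perturbation of the game can greatly enlarge its output. We now show that a small abstraction can still be recovered when it is only approximate.

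THEOREM 5.1. *Suppose that $\|p(x,y)\|\le1$ throughout $G$, and that $G$ has an $\epsilon$-abstraction with at most $k$ terminal sequences per player. Given only $G$, $k$ and $\eta\in(0,1)$, one can compute in time $(2k/\eta)^{O(dk^2)}\operatorname{poly}(|G|)$:*

1. *a game that is $(\epsilon+\eta)$-equivalent to $G$, and*
2. *an $O\big(k^2(\epsilon+\eta)^{1/(2k)}\big)$-abstraction of $G$.*

*Both come with their translations and have at most $k$ terminal sequences per player. The implied constants are absolute.*

By Proposition 2.3, solving the second game gives an approximate Nash equilibrium of $G$, also in the general-sum case.

Part 1 is a search over small games. The difficulty is Condition (3), which is not linear in the lifts. We repair it by averaging powers of an approximate self-simulation. Averaging for too short a time leaves the average far from idempotent, and averaging for too long accumulates error. The next lemma provides a suitable time scale. It is a Bernstein-type inequality for rational functions (see Borwein and Erdélyi [1995]), and we prove it in the appendix.

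LEMMA 5.2. *Let $r(\tau)=q(\tau)/\prod_j(1+\tau\ell_j)$, where $q$ is a polynomial and the product has at most $k$ factors, with $\ell_j\ne0$ and $\operatorname{Re}\ell_j\ge0$. Suppose that $|r|\le1$ on $[0,\infty)$. If $K\ge32k^2$, $\tau_0>0$, and no $|\tau_0\ell_j|$ lies in $(1/K,K)$, then $|\tau_0r'(\tau_0)|\le256k^2/K$.*

PROOF OF THEOREM 5.1. A single leaf with outcome 0 is a 1-abstraction, so we may assume $\epsilon\le1$. The unknown abstraction then has expected outcomes of norm at most 2. We may also assume that its decision problems are reduced.

*Part 1.* Enumerate the $2^{O(k)}$ pairs of reduced decision problems with at most $k$ leaves each. For each treeplex, choose a basis of its linear span that consists of vertices and has maximum volume. By Cramer's rule, every point of the treeplex has coefficients in $[-1,1]$ in this basis. Enumerate the bilinear maps $p'$ whose coordinates on pairs of basis vectors are multiples of $\eta/k^2$ in $[-3,3]$. Keep those with $\|p'\|\le3$ throughout. One of them is everywhere within $\eta$ of the unknown abstraction.

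For each candidate, minimize $\delta$ subject to (1) and (2). This is a linear program in the four matrices. Indeed, (1) needs to be checked only for the at most $2^k$ vertices $y'$, for each coordinate and sign. The remaining maximization over $x\in X$ is linear and can be replaced by its dual. Condition (2) is treated in the same way. The best candidate $G'$ has optimum at most $\epsilon+\eta$.

*Part 2.* Let $\delta\le\epsilon+\eta$ be the larger of this optimum and $\eta$, and let $K=\lfloor\delta^{-1/(2k)}\rfloor$. If $K<32k^2$, the single leaf already meets the claimed bound. Assume otherwise.

Put $\phi=\rho_1\iota_1$ and $\psi=\rho_2\iota_2$. Both $p'(\phi x',y')$ and $p'(x',\psi y')$ are within $\delta$ of $p(\iota_1x',\iota_2y')$. By telescoping, $\|p'(\phi^tx',y')-p'(x',\psi^ty')\|\le2\delta t$. For $\tau\ge0$, define

$$R=\big(I+\tau(I-\phi)\big)^{-1}=\frac1{1+\tau}\sum_{t\ge0}\Big(\frac\tau{1+\tau}\Big)^t\phi^t,$$

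and define $Q$ from $\psi$ in the same way. The weights form a probability distribution with mean $\tau$. Hence $R$ and $Q$ are translations, and

$$\|p'(Rx',y')-p'(x',Qy')\|\le2\delta\tau.\tag{7}$$

Consider the game $p''(x',y')=p'(Rx',y')$, with lifts $\iota_1R,\iota_2Q$ and projections $\rho_1,\rho_2$. It satisfies (2) with error $\delta$. By (7), it satisfies (1) with error $\delta+2\delta\tau$. For (3), we use (1) for $G'$ and then (7) to obtain

$$\|p(\iota_1Rx',\iota_2Qy')-p'(R\phi Rx',y')\|\le\delta+2\delta\tau.$$

It remains to compare $R\phi R$ with $R$. With $L=I-\phi$, we have $dR/d\tau=-RLR=(R^2-R)/\tau$. Therefore

$$R\phi R-R=(1+1/\tau)\,\tau\,\frac{dR}{d\tau}.\tag{8}$$

The powers of $\phi$ are bounded, so the eigenvalues of $L$ have nonnegative real part. At most $k-1$ of them are nonzero, because $\phi$ has a fixed point in $X'$. Each nonzero eigenvalue $\ell$ satisfies $|\tau\ell|\in(1/K,K)$ for at most one of the $k$ values $\tau=1,K^2,\dots,K^{2k-2}$. So for one of these values, no eigenvalue does.

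As a function of $\tau$, each coordinate of $p'(Rx',y')/3$ is rational with denominator $\det(I+\tau L)$, and it is bounded by 1 on $[0,\infty)$. Lemma 5.2 therefore applies at that one value of $\tau$, for all $x'$ and $y'$ simultaneously. By (8), all three errors are at most

$$\delta+2\delta K^{2k-2}+1536k^2/K=O\big(k^2\delta^{1/(2k)}\big).$$

The algorithm evaluates the errors for all $k$ values of $\tau$, by enumerating vertices as in Part 1, and returns the best. □

## 6. DISCUSSION

For two players with perfect recall, lossless abstraction by linear mappings has a single best answer, and linear programming finds it. The difficulties identified by Kroer and Sandholm [2014] arise when an abstraction must be assembled from matchings between subtrees. Self-simulations form a convex set, so one point of maximal support accounts for all of them, and Theorem 3.1 converts that point into a game.

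The result has limits. The linear program has quadratically many variables, so we do not claim a faster way to solve a single zero-sum game. The computational gain is for general-sum games, and for games that are solved under many payoff assignments. Information sets and sequences are minimized exactly, but the number of leaves is controlled only up to squaring. Abstractions with imperfect recall or multi-mapping are outside our comparison. As in earlier work on lossless abstraction, every abstract equilibrium lifts, but the original game may have further equilibria.

The lossy bound is informative only when $\epsilon$ is at most $k^{-\Omega(k)}$. We do not know whether the exponent $1/(2k)$ can be replaced by a constant. It is also open whether the minimal model can be computed without forming a quadratic-size program.

## APPENDIX

### Proof of Proposition 2.4

We work with the full sequence form. For a sequence $q=(I,a)$, put $g(q)=(f(I),g(a))$ and $c_q=c_I$. The empty sequence maps to the empty sequence, and $c_\emptyset=1$. Let $\lambda(q)$ be the product of the player's own splitting proportions along $q$.

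Define $(\iota_1x')(q)=\lambda(q)\,x'(g(q))$, and define $\iota_2$ likewise. These linear maps play the abstract strategy and then split each action. By (b), the image under $h$ of lifted play is distributed as abstract play. Together with (a), this gives (3).

Define $(\rho_1x)(q')=\sum_{q:\,g(q)=q'}c_q\,x(q)$. Write $q_i(s)$ for Player $i$'s sequence on the path to node $s$. We claim that whenever $g(q)=q_1(s')$,

$$\sum_{s\in h^{-1}(s'):\ q_1(s)=q}\omega_1(s)=c_q\,\sigma'_0(s').\tag{9}$$

Let $q=(I,a)$, and let $\bar s'$ be the last node of Player 1 above $s'$. The nodes in the sum are reached from $I\cap h^{-1}(\bar s')$ by action $a$, followed only by moves of nature and Player 2. By (c), the starting nodes have total weight $c_I\sigma_0'(\bar s')$. By (b), each move of nature multiplies the total by the corresponding abstract probability. Each move of Player 2 leaves the total unchanged, because splitting proportions sum to 1. This proves (9). For the empty sequence, start at the root instead.

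Next we check that $\rho_1x$ is a strategy. It is nonnegative, and it equals 1 on the empty sequence. Let $I'$ be an abstract information set of Player 1 with parent sequence $q'$, and pick $s'\in I'$. Fix $q$ with $g(q)=q'$. Grouping the left side of (9) by information sets and using (c) gives $\sum_Ic_I=c_q$, where $I$ ranges over the children of $q$ with $f(I)=I'$. Hence

$$\sum_{a'}(\rho_1x)(I',a')=\sum_{I:\,f(I)=I'}c_I\,x(\operatorname{parent}I)=\sum_{q:\,g(q)=q'}c_q\,x(q)=(\rho_1x)(q').$$

Finally, let $o(z')$ be the outcome at the abstract leaf $z'$. By (a) and (9),

$$\begin{aligned}p(x,\iota_2y')&=\sum_z\omega_1(z)\,x(q_1(z))\,y'(q_2(h(z)))\,o(h(z))\\&=\sum_{z'}\sigma'_0(z')\,(\rho_1x)(q_1(z'))\,y'(q_2(z'))\,o(z')=p'(\rho_1x,y').\end{aligned}$$

This is (1), and (2) is symmetric. □

### Proof of Theorem 4.4

Statement 2 implies Statement 3, which implies Statement 4. Statement 4 implies Statement 2 by Parts 2 and 3 of Theorem 4.1. It remains to encode a minimal model by a string that does not depend on the names of its terminal sequences.

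Let $\Pi_1,\Pi_2$ be the orthogonal projections onto the linear spans of $X^*$ and $Y^*$. Let $\bar w_1$ be the unique vector in the span of $X^*$ with $\langle\bar w_1,x\rangle=1$ on $X^*$, and define $\bar w_2$ likewise. For each outcome coordinate $c$, let $\bar P^c=\Pi_1P^c\Pi_2$, where $P^c$ is any matrix representing that coordinate of $p^*$. These data depend only on $X^*$, $Y^*$ and $p^*$. They also determine them, since

$$X^*=\{x\ge0:\Pi_1x=x,\ \langle\bar w_1,x\rangle=1\}.$$

Run color refinement on the terminal sequences. The initial color of $s$ records its player $i$ and its entry of $\bar w_i$. In each round, the signature of $s$ consists of its color and the multiset, over all $t$, of the color of $t$ paired with the matrix entries that link $s$ and $t$. The new colors are the lexicographic ranks of the signatures. The partition stabilizes in polynomial time, and the colors do not depend on names.

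Let $\phi$ and $\psi$ be the symmetric matrices that average over the final color classes. By stability, each of the matrices above, and its transpose, maps vectors constant on classes to vectors constant on classes. As in Grohe et al. [2014], it follows that

$$\phi\Pi_1=\Pi_1\phi,\qquad\psi\Pi_2=\Pi_2\psi,\qquad\phi\bar P^c=\phi\bar P^c\psi=\bar P^c\psi.$$

Also $\phi\bar w_1=\bar w_1$ and $\psi\bar w_2=\bar w_2$. Thus $(\phi,\psi)$ is a self-simulation of $G^*$. By Proposition 4.3, it is the identity on $X^*$ and $Y^*$.

Two sequences of the same color therefore have equal coordinates throughout the treeplex. In a reduced decision problem this forces them to coincide, by the proof of Lemma 3.3. So the colors order the terminal sequences totally. The string lists the vectors $\bar w_i$ and the matrices $\Pi_i$ and $\bar P^c$ in this order. □

### Proof of Theorem 4.7

*Part 1.* Suppose that the maps exist for $G$ and $G'$. Take an optimal strategy of Player 1 in $G'[u]$, write each type's strategy as a mixture of pure strategies, and apply $\iota_1$ to each of them. By (2), the result guarantees the same value in $G[u]$. Condition (1) gives the opposite inequality between the values.

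Conversely, suppose that $G$ and $G'$ are interchangeable. Let $\Theta_1$ be the vertex set of $X'$, and let $\Theta_2$ be the vertex set of $Y$. As $\iota_1:\Theta_1\to X$ and $\rho_2:\Theta_2\to Y'$ range over all maps, the arrays

$$\big(p(\iota_1(s),t)-p'(s,\rho_2(t))\big)_{s\in\Theta_1,\,t\in\Theta_2}$$

form a compact convex set. If it omits 0, separation gives a function $u$ with

$$\max_{\iota_1}\ \mathbb E\,\langle u(s,t),p(\iota_1(s),t)\rangle<\min_{\rho_2}\ \mathbb E\,\langle u(s,t),p'(s,\rho_2(t))\rangle,$$

where $s$ and $t$ are independent and uniform. The left side is at least the value of $G[u]$, because Player 2 can play his type. The right side is at most the value of $G'[u]$, because Player 1 can play hers. This contradicts interchangeability. So (2) can be satisfied, and symmetrically so can (1).

*Part 2.* We start with an observation. Suppose that $p(\iota_1(s),t)=p'(s,\rho_2(t))$ for all vertices $s,t$, and that $G'$ is separated. The vector of left sides, indexed by $s$, is an affine function of $t\in Y$. By convexity, it takes values in the image of $Y'$ under the injective affine map $y'\mapsto(p'(s,y'))_s$. Composing with the inverse of this map extends $\rho_2$ to a translation, and the identity extends to all $t\in Y$. Symmetrically, if $G$ is separated, then $\iota_1$ extends to a translation. The same holds for the maps in (1).

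Now apply Part 1 to $H$ and $G^*$, with $G^*$ as the abstract game. By the observation, $\rho_1$ and $\rho_2$ extend to translations. For pure strategies $s,t$ of $G^*$ we then have

$$p^*(\rho_1\iota_1(s),t)=p_H(\iota_1(s),\iota_2(t))=p^*(s,\rho_2\iota_2(t)).$$

Applying the observation with both games equal to $G^*$ extends $\rho_1\iota_1$ and $\rho_2\iota_2$ to a self-simulation of $G^*$. It is the identity by Proposition 4.3. Hence the affine maps $\rho_1$ and $\rho_2$ are onto, which gives the bound on dimensions.

If $H^*$ is separated, use it in place of $H$. All four maps then extend to translations, so $H^*$ and $G^*$ are equivalent.

*Part 3.* Take a graph with $n$ vertices, $d$ edges and oriented $d\times n$ incidence matrix $M$, together with a positive integer $c$. Player 2 has no moves in either of the following games. In $H$, Player 1 picks one of the outcomes $\pm2c\,e_j$. In $G$, she has one further option, an observation node followed by $n$ binary choices. Under this option the pure strategy $\xi\in\{-1,1\}^n$ has expected outcome $M\xi$.

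When Player 2 has no moves, two games are interchangeable exactly when their convex sets of achievable expected outcomes coincide. Here this means that $\|M\xi\|_1\le2c$ for all $\xi$, that is, that no cut has more than $c$ edges. Deciding this is coNP-hard. □

### Proof of Lemma 5.2

The number $-1/\ell_j$ is not in $[0,\infty)$, so it has a square root $a_j$ in the open upper half-plane. The rational function

$$r(z^2)\prod_j\frac{z-a_j}{z-\bar a_j}$$

has no pole in the closed upper half-plane, and it has modulus at most 1 on the real line. Being rational, it is also bounded at infinity. By the maximum principle, its modulus is at most 1 throughout the upper half-plane.

Let $\Lambda=K/(16k^2)\ge2$. Take a complex $\tau$ with $\tau_0/\Lambda\le|\tau|\le\tau_0\Lambda$, and write $\tau=z^2$ with $\operatorname{Im}z\ge0$. For each $j$, the ratio $|z/a_j|=|\tau\ell_j|^{1/2}$ is at most $1/(4k)$ or at least $4k$. Therefore

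$$|r(\tau)|\le\prod_j\frac{|z|+|a_j|}{\big||z|-|a_j|\big|}\le\Big(\frac{4k+1}{4k-1}\Big)^k<2.$$

Let $\sum_nb_n\tau^n$ be the Laurent series of $r$ on this annulus. Cauchy's estimates give $|b_n|\tau_0^n\le2\Lambda^{-|n|}$. Hence

$$|\tau_0r'(\tau_0)|\le4\sum_{n\ge1}n\Lambda^{-n}=\frac{4\Lambda}{(\Lambda-1)^2}\le\frac{16}\Lambda=\frac{256k^2}K.\qquad\square$$
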